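# On the Least Trade-off Bound in Geoffrion Proper Optimality with Many Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A problem with $m$ criteria and a compact outcome set has a Geoffrion proper solution with trade-off bound $m-1$. This guarantee says little when $m$ is large. We determine when a bound independent of $m$ can be prescribed if gains up to a fixed tolerance $\eta$ are ignored. The feasible set is arbitrary, and each criterion is an arbitrary common term plus a member of a given family of $[0,1]$-valued functions. If a fixed fraction of the criteria may violate the bound, the least bound that works for all such problems is the fat-shattering dimension of the family, up to logarithmic factors and a constant change of scale. If no criterion may violate it, a finite bound exists for every $\eta$ exactly when the threshold dimension of the family is finite at every scale. Otherwise the bound must grow linearly in $m$ for small $\eta$. We also study 1-Lipschitz criteria in the Euclidean unit ball of any dimension. For linear criteria on arbitrary compact sets, the least bound has order $\eta^{-2}$ if a fixed fraction, at most a quarter, is exempted, and order $\eta e^{\pi/\eta}$ if none is. For convex problems the first order is the same, and the second quantity is at most $e^{O(\eta^{-2})}$.

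**Keywords:** Geoffrion proper optimality; many criteria; trade-offs; approximate solutions; fat-shattering dimension

**AMS Subject Classification:** 90C29; 90C25; 68Q32

## 1. Introduction

We study the problem

$$\min\ f(x)=(f_1(x),\dots,f_m(x))\quad\text{subject to } x\in X,$$

written $(f,X)$. Throughout, the outcome set $f(X)\subset\mathbb R^m$ is nonempty and compact. We put $I=\{1,\dots,m\}$ and denote the set of Pareto optimal solutions by $\mathcal S$. The uniform probability on $I$ is $\mu$, and a bar denotes the average over $I$, so that $\bar f=\frac1m\sum_i f_i$.

At a Pareto optimal solution, a large gain in one criterion may be available for a negligible loss in the others. Proper optimality excludes this; see Kuhn and Tucker [1], Geoffrion [2], Benson [3], Henig [4] and the comparison by Weidner [5]. Shukla, Dutta, Deb and Kesarwani [6] let the decision maker fix Geoffrion's trade-off bound $M$ in advance. They showed that the resulting approximate solutions are stable under limits, in contrast to approximate Pareto optimal solutions. By [6, Proposition 2.2], their notion can be stated as follows.

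**Definition 1.1.** Let $M>0$ and $\epsilon\in\mathbb R^m_+$. A point $x\in X$ belongs to $\mathcal G_{M,\epsilon}(f,X)$ if, for each $i\in I$, no $y\in X$ satisfies

$$f_i(x)-f_i(y)-\epsilon_i>0,\qquad f_i(x)-f_i(y)-\epsilon_i>M\big(f_j(y)-f_j(x)+\epsilon_j\big)\quad\forall j\ne i. \tag{1}$$

The difficulty with a preset bound is that this set may be empty. The general guarantee is $M\ge m-1$, obtained by minimizing the sum of the criteria; see [2] and [6, Proposition 2.4]. Kesarwani et al. [7, Section 4] point out the interest of finding the least $M$ for which the set is nonempty. The issue is most pressing when the criteria represent scenarios, users or data points. A decision maker who accepts a trade-off of one hundred learns nothing from a guarantee of one million.

To study the least bound, we measure the gain that escapes it.

**Definition 1.2.** The *largest loss* in passing from $x$ to $y$ and the *residual* of criterion $i$ at $x$ are

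$$\ell(x,y)=\max_{j\in I}\big(f_j(y)-f_j(x)\big),\qquad r_i^M(x)=\max_{y\in X}\big\{f_i(x)-f_i(y)-M\ell(x,y)\big\}\ge0 .$$

For $\eta\ge0$ and $\gamma\in[0,1)$, the point $x$ is *$(M,\eta,\gamma)$-proper* if $r_i^M(x)>\eta$ for at most $\gamma m$ indices $i$. For a class $\mathcal P$ of problems, $M_{\mathcal P}(\eta,\gamma)\in[0,\infty]$ is the infimum of those $M>0$ for which every problem in $\mathcal P$ has such a point.

Thus $r_i^M(x)\le\eta$ says that no gain in criterion $i$ exceeds $\eta$ plus $M$ times the largest loss. For $\gamma=0$ we recover Definition 1.1 with $\epsilon_j=\eta/(M+1)$. It is important to fix $\eta$ rather than $\epsilon$: for a fixed positive $\epsilon$, every Pareto optimal solution belongs to $\mathcal G_{M,\epsilon}(f,X)$ once $M$ is large.

We ask two questions about classes in which $m$ is unrestricted.

- *Q*1. How large is $M_{\mathcal P}(\eta,\gamma)$ for $\gamma>0$?
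- *Q*2. When is $M_{\mathcal P}(\eta,0)$ finite?

We answer them for the following classes.

**Definition 1.3.** Let $\mathcal H$ be a nonempty family of functions from a set $\Omega$ to $[0,1]$. An *$\mathcal H$-problem* is a problem with $X\subseteq\Omega$ and $f_i=g+h_i$, where $h_1,\dots,h_m\in\mathcal H$ and $g:X\to\mathbb R$ is arbitrary. We write $M_{\mathcal H}$ for the least bound of this class.

**Definition 1.4.** Let $\alpha>0$. Functions $h_1,\dots,h_d\in\mathcal H$ with levels $s_1,\dots,s_d\in\mathbb R$ *realize* a set $A\subseteq\{1,\dots,d\}$ if some $x\in\Omega$ satisfies

$$h_k(x)\le s_k-\alpha\quad(k\in A),\qquad h_k(x)\ge s_k\quad(k\notin A).$$

The *fat-shattering dimension* $\operatorname{fat}(\alpha)$ is the supremum of those $d$ for which some functions and levels realize all subsets. The *threshold dimension* $\operatorname{thr}(\alpha)$ is defined in the same way, with only the sets $\{1,\dots,l\}$, $0\le l\le d$, required.

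These dimensions come from learning theory, where $x$ is a hypothesis and $h$ is a data point. Finiteness of the first at all scales characterizes uniform convergence of sample means [8, 9]. Finiteness of the second characterizes online learnability; see [10–12]. Our proofs do not use either equivalence.

For $\mathcal H$-problems, Theorem 2.4 answers *Q*1. For fixed $\gamma$, the least bound is the fat-shattering dimension, up to logarithmic factors and a constant change of scale. Theorem 2.5 answers *Q*2: the least bound is finite for all $\eta>0$ if and only if the threshold dimension is finite at all scales. Together they show that only three kinds of behaviour occur (Corollary 2.6). For linear and for convex criteria that are 1-Lipschitz in the Euclidean unit ball, we obtain bounds independent of both the number of criteria and the number of variables. Their orders in $\eta$ are sharp, except for convex problems with $\gamma=0$.

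Several tools are borrowed. Lemma 2.2 adapts the counting argument of Alon, Ben-David, Cesa-Bianchi and Haussler [9], and Lemma 2.3 uses the symmetrization of Vapnik and Chervonenkis [13]. The exponential rate for linear criteria comes from the logarithmic norm of triangular truncation [14, 15]. The Euclidean results are in the spirit of the dimension-free Helly theorem [16]. Súkeník and Lampert [17] apply learning theory to multicriteria problems whose criteria are estimated from data. Here the criteria are known exactly, and it is their indices that are sampled.

Section 2 characterizes the least bound for $\mathcal H$-problems. Section 3 treats linear and convex problems and gives a randomized method. Section 4 lists consequences and open points.

## 2. Characterization results

We begin with some elementary facts. The function $\ell$ satisfies the triangle inequality, and $\ell(x,y)\ge0$ whenever $x\in\mathcal S$. For points $x_0,x_1,\dots$ put $\ell_s=\ell(x_{s-1},x_s)$. Telescoping gives, for $a<t\le b$ and $i\in I$,

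$$f_i(x_a)-f_i(x_b)\ \ge\ f_i(x_{t-1})-f_i(x_t)-\sum_{a<s\le b,\ s\ne t}\ell_s. \tag{2}$$

In words, a gain persists along a sequence of moves whose total loss is small.

**Proposition 2.1.** *Let $M>0$, $\eta\ge0$ and $\gamma\in[0,1)$.*

1. *If $\epsilon_j=\eta/(M+1)$ for all $j$, then $r_i^M(x)\le\eta$ if and only if (1) has no solution.*
2. *If an $(M,\eta,\gamma)$-proper point exists, then some point of $\mathcal S$ is $(M',\eta,\gamma)$-proper for every $M'\ge M$.*
3. *If none exists, then for each $x\in\mathcal S$ there are more than $\gamma m$ indices $i$ for which some $y\in\mathcal S$ satisfies*
$$f_i(x)-f_i(y)>\eta+M\ell(x,y). \tag{3}$$

*Proof.* Put $D=f(x)-f(y)$. System (1) says that $D_i+MD_j>\eta$ for all $j\in I$, including $j=i$. This is (3), and Part 1 follows.

The expression $f_i(x)-f_i(y)-M\ell(x,y)$ is nondecreasing in $f(x)$ and nonincreasing in $f(y)$. By compactness, every outcome is weakly dominated by a Pareto optimal one. Hence $x$ in Part 2 and $y$ in Part 3 can be taken from $\mathcal S$. Finally, for $x\in\mathcal S$ the residual is nonincreasing in $M$, because $\ell(x,\cdot)\ge0$. □

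We call a point $y\in\mathcal S$ satisfying (3) an *$i$-successor* of $x$. In an $\mathcal H$-problem, all $x,y\in\mathcal S$ satisfy

$$|g(x)-g(y)|\le1,\qquad |f_i(x)-f_i(y)|\le2\quad\forall i\in I, \tag{4}$$

since $g(x)>g(y)+1$ would make $y$ dominate $x$.

The next lemma finds an almost exact cube in any large separated set. It will be used for both the upper and the lower bound.

**Lemma 2.2.** *Let $0<4\delta\le\rho\le1$. Let $Y\subset[0,1]^N$ be a nonempty finite set whose points are at least $\rho$ apart in the maximum norm. Then there are a set $J\subseteq\{1,\dots,N\}$ with*

$$|J|+1\ \ge\ \frac{\log_2|Y|}{\log_2^2(8N/\delta^2)},$$

*numbers $a_k\in\mathbb R$ and $\beta_k\in[\rho-\delta,1]$ for $k\in J$, and points $y^A\in Y$ for $A\subseteq J$, such that*

$$0\le y^A_k-\big(a_k-\beta_k\mathbf 1[k\in A]\big)<\delta\qquad\forall k\in J.$$

*Proof.* Round all coordinates down to multiples of $\delta$. Each coordinate then takes at most $Q\le2/\delta$ values, where $Q=\lfloor1/\delta\rfloor+1$. Any two rounded points differ by at least $\rho-\delta$ in some coordinate. Put $P=2NQ^2$.

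A *cube* of a set $F$ of rounded points consists of a coordinate set $J$ and, for each $k\in J$, two values at least $\rho-\delta$ apart, such that all $2^{|J|}$ combinations occur in $F$. The empty coordinate set counts as one cube.

We claim that $|F|\ge P^r$ implies that $F$ has at least $2^r$ cubes. This is clear for $r=0$. For $r\ge1$, choose $P^r/2$ disjoint pairs in $F$. Label each pair with a separating coordinate $k$ and the two values $a,b$ taken there. There are at most $NQ^2$ labels, so one label occurs at least $P^{r-1}$ times.

The sets $F_a$ and $F_b$ of points with $k$-th coordinate $a$ and $b$ therefore have at least $2^{r-1}$ cubes each. None of these cubes involves $k$. Each is a cube of $F$, and a cube common to $F_a$ and $F_b$ yields a further cube of $F$ by adjoining $k$. This proves the claim.

Let $e$ be the largest size of $J$ among the cubes of the rounded set. There are at most $(1+NQ^2)^e\le P^e$ cubes. With $r=\lfloor\log_2|Y|/\log_2P\rfloor$ we get $r\le e\log_2P$. Hence $\log_2|Y|\le(e+1)\log_2^2P$, and $P\le8N/\delta^2$. □

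**Lemma 2.3.** *Consider an $\mathcal H$-problem. Let $0<\eta\le1$, $\alpha\ge\eta$ and $d=\operatorname{fat}(\eta/48)<\infty$. Draw $i_1,\dots,i_T$ independently from $\mu$, and put*

$$Z=\max_{D=f(x)-f(y),\ x,y\in\mathcal S}\Big(\#\{s:D_{i_s}\ge\alpha/2\}-3T\,\mu\{i:D_i\ge\alpha/4\}\Big).$$

*Then $Z\ge0$ and $\mathbb EZ\le C_0(d+1)\ln^2(2T/\eta)$, where $C_0$ is an absolute constant.*

*Proof.* Taking $x=y$ shows $Z\ge0$. Let $i'_1,\dots,i'_T$ be a second independent sample. Jensen's inequality gives

$$\mathbb EZ\le\mathbb E\max_D\sum_{s=1}^T\Big(\mathbf 1[D_{i_s}\ge\alpha/2]-3\cdot\mathbf 1[D_{i'_s}\ge\alpha/4]\Big).$$

Condition on the unordered pairs $\{i_s,i'_s\}$. Put $\rho=\eta/24$. Let $Y$ be a maximal $\rho$-separated subset of the vectors $(h_i(x))_i$, where $x\in\mathcal S$ and $i$ runs through the sampled indices. A cube from Lemma 2.2 with $\delta=\rho/4$ realizes all its subsets at scale $\rho/2$. Therefore

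$$\log_2|Y|\le(d+1)\log_2^2(256T/\rho^2).$$

By (4), the number $g(x)-g(y)$ lies within $\rho$ of one of at most $2/\rho$ fixed numbers. Hence, on the sampled indices, every $D$ lies within $3\rho\le\alpha/8$ of one of at most $2|Y|^2/\rho$ vectors $\tilde D$. The set $E=\{i:\tilde D_i\ge3\alpha/8\}$ contains the sampled indices with $D_i\ge\alpha/2$ and contains only indices with $D_i\ge\alpha/4$. The sum above is thus at most

$$V_E=\sum_{s=1}^T\big(\mathbf 1[i_s\in E]-3\cdot\mathbf 1[i'_s\in E]\big).$$

Conditionally, the terms of $V_E$ are independent. Each equals $0$, equals $-2$, or is uniform on $\{1,-3\}$. Since $e^{1/2}+e^{-3/2}<2$, we have $\mathbb Ee^{V_E/2}\le1$. It follows that $\mathbb E\max_EV_E\le2\ln(2|Y|^2/\rho)$, which gives the assertion. □

We can now answer *Q*1.

**Theorem 2.4.** *There are absolute constants $c,C>0$ such that the following holds for every $\mathcal H$, $\eta\in(0,1]$ and $\gamma\in(0,1)$.*

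1. *If $d=\operatorname{fat}(\eta/48)$ is finite, then*
$$M_{\mathcal H}(\eta,\gamma)\le C\,\frac{d+1}{\gamma}\,\ln^4\frac{2(d+1)}{\gamma\eta}.$$
2. *For every integer $d$ with $1\le d\le\operatorname{fat}(3\eta)$,*
$$M_{\mathcal H}(\eta,\gamma)\ge c\,\frac{(1-\gamma)\,d}{\ln^3(2d/\eta)}-2 .$$

*Proof.* **Part 1.** We follow successors along randomly drawn criteria. If no proper point exists, this walk keeps improving the sampled criteria while the average cannot improve, which will contradict Lemma 2.3. Gains of different sizes must be treated separately, so each size receives its own sample.

Put $K=\lfloor\log_2(2/\eta)\rfloor+1$, $p=\gamma/K$ and $\Theta=\ln(2(d+1)/(\gamma\eta))$. Let

$$T=\lceil C_1(d+1)\Theta^2/p\rceil,\qquad z=C_0(d+1)\ln^2(2T/\eta),\qquad M=112KT .$$

If the absolute constant $C_1$ is large enough, then $z\le pT/4$. As $K=O(\Theta)$, the number $M$ is bounded as claimed. Suppose that some $\mathcal H$-problem has no $(M,\eta,\gamma)$-proper point.

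*Choice of scales.* Put $\alpha_k=2^k\eta$ for $0\le k<K$. By (3) and (4), the gain of a successor lies in some interval $[\alpha_k,2\alpha_k)$, and its largest loss is then at most $2\alpha_k/M$. By Proposition 2.1 and the pigeonhole principle, we can assign to each $x\in\mathcal S$ a scale $k(x)$, a set $W(x)\subseteq I$ with $\mu(W(x))\ge p$, and points $y(x,i)\in\mathcal S$ such that

$$f_i(x)-f_i(y(x,i))\ge\alpha_{k(x)},\qquad 0\le\ell(x,y(x,i))\le2\alpha_{k(x)}/M\qquad\forall i\in W(x).$$

*The walk.* For each $k$ prepare an infinite list of indices, all entries of all lists being independent with law $\mu$. Start at any $x_0\in\mathcal S$ and perform $N$ steps. At step $t$, read the next unread entry $i_t$ of list $k(x_{t-1})$. If $i_t\in W(x_{t-1})$, put $x_t=y(x_{t-1},i_t)$ and call the step a *move*. Otherwise put $x_t=x_{t-1}$.

Give step $t$ the weight $\alpha_{k(x_{t-1})}$. Let $U$ be the total weight of all steps, $V$ the total weight of the moves, and $\Lambda=\sum_{t\le N}\ell_t$. Each entry is independent of the past when it is read. Therefore

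$$\mathbb EV\ge p\,\mathbb EU\ge p\eta N,\qquad \Lambda\le2V/M. \tag{5}$$

*One block.* Cut each list into consecutive blocks of $T$ entries. For a block $b$ of list $k$, put $\alpha_b=\alpha_k$, and let $Z_b$ be the variable of Lemma 2.3 for this sample and $\alpha=\alpha_b$.

Suppose that $b$ is read completely. Its *period* consists of all steps from the reading of its first entry to the reading of its last. Let $D$ be the decrease of $f$ over this period and $\Lambda_b$ the sum of the $\ell_t$ over the period. Let $\nu_b$ be the number of moves that read an entry of $b$. Then $D_j+\Lambda_b\ge0$ for all $j$. By (2), each of these $\nu_b$ moves satisfies $D_{i_t}\ge\alpha_b-\Lambda_b$.

If $\Lambda_b\le\alpha_b/2$, the definition of $Z_b$ and Markov's inequality give

$$\nu_b\le3T\mu\{i:D_i\ge\alpha_b/4\}+Z_b\le12T(\bar D+\Lambda_b)/\alpha_b+Z_b .$$

If $\Lambda_b>\alpha_b/2$, then $\alpha_b\nu_b\le2T\Lambda_b$. In both cases,

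$$\alpha_b\nu_b\le12T(\bar D+\Lambda_b)+2T\Lambda_b+\alpha_bZ_b. \tag{6}$$

*All blocks.* The number $\bar D+\Lambda_b$ is the sum over the period of the nonnegative terms $\bar f(x_{t-1})-\bar f(x_t)+\ell_t$. By (4), the sum of these terms over all $N$ steps is at most $2+\Lambda$. Blocks of the same list have disjoint periods. Each list has at most one partly read block, which contributes at most $2T$ to $V$. Summing (6), we obtain

$$V\le14KT\Lambda+26KT+\sum_{b\text{ started}}\alpha_bZ_b .$$

Whether the reading of $b$ starts within $N$ steps is determined by entries outside $b$. This event is therefore independent of $Z_b$. Moreover, $\sum_{b\text{ started}}\alpha_b\le U/T+2K$. Taking expectations and using (5) and Lemma 2.3,

$$\mathbb EV\le\Big(\frac{28KT}{M}+\frac{z}{pT}\Big)\mathbb EV+26KT+2Kz\le\tfrac12\,\mathbb EV+26KT+2Kz .$$

Thus $\mathbb EV$ is bounded independently of $N$, contradicting (5).

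**Part 2.** Take $d$ functions that realize all subsets at scale $3\eta$. Their value vectors at $2^d$ realizing points are $3\eta$-separated. Apply Lemma 2.2 with $\rho=3\eta$ and $\delta=\eta/(2d)$. It gives a set $J$ with

$$|J|+1\ge d/\log_2^2(32d^3/\eta^2)$$

and gaps $\beta_k\in[2\eta,1]$. By the pigeonhole principle, there are $\beta\ge2\eta$ and a set $J'\subseteq J$ of size $m\ge|J|/\log_2(1/\eta)$ such that $\beta\le\beta_k\le2\beta$ on $J'$. For $A\subseteq J'$, let $x_A\in\Omega$ correspond to $y^A$.

Put $q=\lceil(1-\gamma)m\rceil-1$. It suffices to show $M_{\mathcal H}(\eta,\gamma)\ge q/6-1$, and we may assume $q\ge1$. Consider the problem with criteria indexed by $J'$ and

$$X=\{x_A:A\subseteq J',\ |A|\le q\},\qquad g(x_A)=2\beta|A|/q .$$

Let $x_A\in X$ and $k\in J'\setminus A$. If $|A|<q$, pass to $x_{A\cup\{k\}}$. If $|A|=q$, pass to $x_{\{k\}}$. In the latter case $g$ decreases by $2\beta-2\beta/q$, which offsets the increase of each $h_j$, $j\in A$, up to $2\beta/q+\delta$.

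In both cases the largest loss is at most $2\beta/q+\delta\le3\beta/q$, and criterion $k$ gains at least $\beta-3\beta/q$. Hence, if $M+1<q/6$,

$$r_k^M(x_A)\ge\beta\Big(1-\frac{3(M+1)}q\Big)>\frac\beta2\ge\eta .$$

This holds at every feasible point for at least $m-q>\gamma m$ criteria. □

The next theorem answers *Q*2.

**Theorem 2.5.** *Let $\eta\in(0,1]$.*

1. *If $\operatorname{thr}(\eta/2)<\infty$, then $M_{\mathcal H}(\eta,0)\le40\,(\operatorname{thr}(\eta/2)+1)/\eta^2$.*
2. *Let $\operatorname{thr}(\alpha)=\infty$ for some $\alpha>\eta$. If $m\ge2$ and $0<M<(1-\eta/\alpha)m-1$, then some $\mathcal H$-problem with $m$ criteria has no $(M,\eta,0)$-proper point.*

*Proof.* **Part 1.** Put $\theta=\operatorname{thr}(\eta/2)$, $N=\lceil4/\eta\rceil(\theta+1)$ and $M=8N/\eta\le40(\theta+1)/\eta^2$. Suppose that an $\mathcal H$-problem has no $(M,\eta,0)$-proper point. Then there are $x_0,\dots,x_N\in\mathcal S$ such that each $x_t$ is an $i_t$-successor of $x_{t-1}$.

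By (3) and (4), $0\le\ell_t\le2/M$, so the total loss is at most $\eta/4$. Inequality (2) gives

$$f_{i_t}(x_a)-f_{i_t}(x_b)>3\eta/4\qquad\text{whenever }a<t\le b .$$

By (4) and the pigeonhole principle, there are indices $t_0<\dots<t_{\theta+1}$ at which the values of $g$ differ by at most $\eta/4$. Put $h'_k=h_{i_{t_k}}$ and $x'_l=x_{t_l}$. Then $h'_k(x'_l)-h'_k(x'_{l'})>\eta/2$ whenever $l<k\le l'$. With the levels $s_k=\min_{l<k}h'_k(x'_l)$, this shows $\operatorname{thr}(\eta/2)\ge\theta+1$, a contradiction.

**Part 2.** Fix $\delta>0$ and partition $[0,1]$ into finitely many intervals of length at most $\delta$. Take a long threshold configuration $h_1,h_2,\dots$ at scale $\alpha$, in which $x_l$ realizes $\{1,\dots,l\}$. Colour each pair $k<l$ by the two intervals containing $h_l(x_k)$ and $h_k(x_l)$. Ramsey's theorem gives a monochromatic set $k_1<\dots<k_{2m}$.

Put $h'_j=h_{k_{2j}}$ for $1\le j\le m$ and $x'_l=x_{k_{2l+1}}$ for $0\le l<m$. Let $a=h'_1(x'_0)$ and $\beta=a-h'_1(x'_1)\ge\alpha$. Then

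$$\big|h'_j(x'_l)-(a-\beta\mathbf 1[l\ge j])\big|\le\delta\qquad\text{for all }j,l. \tag{7}$$

Take $X=\{x'_0,\dots,x'_{m-1}\}$ and $g(x'_l)=\beta l/m$. Pass from $x'_l$ to $x'_{l+1}$, where $x'_m$ means $x'_0$. Up to errors of $2\delta$, criterion $l+1$ gains $\beta(1-1/m)$ and every other criterion loses $\beta/m$. Hence

$$r^M_{l+1}(x'_l)\ge\beta\Big(1-\frac{M+1}m\Big)-2\delta(M+1). \tag{8}$$

For sufficiently small $\delta$, this exceeds $\eta$ for every $l$. □

**Corollary 2.6.** *Every family $\mathcal H$ falls into exactly one of the following cases.*

- *(I) $\operatorname{thr}(\alpha)<\infty$ for all $\alpha>0$. Then $M_{\mathcal H}(\eta,0)<\infty$ for all $\eta>0$.*
- *(II) $\operatorname{fat}(\alpha)<\infty$ for all $\alpha>0$, and $\operatorname{thr}(\alpha_0)=\infty$ for some $\alpha_0$. Then, for each $\eta\in(0,\alpha_0)$, we have $M_{\mathcal H}(\eta,\gamma)=\gamma^{-1+o(1)}$ as $\gamma\to0$.*
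- *(III) $\operatorname{fat}(\alpha_0)=\infty$ for some $\alpha_0$. Then $M_{\mathcal H}(\eta,\gamma)=\infty$ for all $\eta\le\alpha_0/3$ and $\gamma<1$.*

*In cases (II) and (III), for $\eta<\alpha_0$ and $\gamma=0$, the least bound for $\mathcal H$-problems with $m\ge2$ criteria lies between $(1-\eta/\alpha_0)m-1$ and $m-1$.*

*Proof.* The cases are exhaustive and disjoint, because $\operatorname{fat}\le\operatorname{thr}$. The lower bound in (II) follows from Theorem 2.5 with $m=\lceil1/\gamma\rceil-1$, since $\gamma m<1$ then allows no exception. A minimizer of $\bar f$ has $r_i^{m-1}=0$ for all $i$. The remaining statements follow directly from Theorems 2.4 and 2.5. □

*Remark 1.* All three cases occur for $\Omega=[0,1]$. Examples are, in order, the 1-Lipschitz functions into $[0,1]$, the indicators of the intervals $[0,s)$, and all functions into $[0,1]$.

**Example 2.7.** Let $\Omega$ be the unit ball of a norm on $\mathbb R^n$, and let $\mathcal H$ consist of all 1-Lipschitz functions $\Omega\to[0,1]$, convex or not. Points realizing different sets are at least $\alpha$ apart. A volume comparison gives $\operatorname{fat}(\alpha)\le n\log_2(1+2/\alpha)$. Thus $M_{\mathcal H}(\eta,\gamma)$ is at most $n/\gamma$ times logarithmic factors, however many criteria there are.

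On the other hand, for $\eta\le1/2$ the ball contains $m\ge(2\eta)^{-n}$ points that are $2\eta$-separated. By Lipschitz extension, (7) can be achieved on them with $a=\beta=2\eta$ and $\delta=0$. Then (8) gives $M_{\mathcal H}(\eta,0)\ge\frac12(2\eta)^{-n}-1$. Exempting one percent of the criteria thus reduces the dependence on $n$ from exponential to nearly linear.

## 3. Existence results for linear and convex problems

In this section $X$ is a compact subset of the Euclidean unit ball of $\mathbb R^n$, and both $n$ and $m$ are arbitrary. We consider two classes.

- In the class $\mathcal L$, the criteria are $f_i(x)=\langle a_i,x\rangle$ with $\|a_i\|\le1$. The set $X$ need not be convex and may be finite.
- In the class $\mathcal C$, the set $X$ is convex and each $f_i:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz.

For radius $R$ and Lipschitz constant $L$, replace $\eta$ by $\eta/(LR)$ below.

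Let $\hat X$ be the convex hull of $X$. In both classes, $\bar f$ has the same minimum $F^*$ over $X$ and over $\hat X$. For $\lambda>0$ and $x\in X$, define

$$\Psi_\lambda(x)=\min_{p\in\hat X}\big\{\|p\|^2+\lambda\ell(x,p)\big\},$$

and let $p_\lambda(x)$ be the unique minimizer. The function $\Psi_\lambda$ is continuous. Taking $p=x$ gives

$$\Psi_\lambda(x)\le1,\qquad \ell(x,p_\lambda(x))\le1/\lambda. \tag{9}$$

If $x^*\in X$ minimizes $\bar f$, then $\ell(x^*,p)\ge\bar f(p)-F^*\ge0$ on $\hat X$, so $\Psi_\lambda(x^*)\ge0$.

Let $p=p_\lambda(x)$ and $q=p_\lambda(y)$. Strong convexity gives $\|q\|^2+\lambda\ell(x,q)\ge\Psi_\lambda(x)+\|q-p\|^2$. By the triangle inequality for $\ell$,

$$\Psi_\lambda(y)\ge\Psi_\lambda(x)+\|q-p\|^2-\lambda\ell(x,y). \tag{10}$$

The Lipschitz condition and (9) also give

$$f_i(p)-f_i(y)\le\|q-p\|+1/\lambda\qquad\forall i\in I. \tag{11}$$

**Theorem 3.1.** *Let $\mathcal P$ be $\mathcal L$ or $\mathcal C$, and let $\eta\in(0,1]$. Then*

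$$M_{\mathcal P}(\eta,\gamma)\le\frac4{\gamma\eta^2}\quad(0<\gamma<1),\qquad M_{\mathcal P}(\eta,\gamma)\ge\frac1{500\,\eta^2}-1\quad(0\le\gamma\le\tfrac14).$$

*Proof.* **Upper bound.** Put $\lambda=4/(\gamma\eta)$ and $M=\lambda/\eta$. Let $x$ maximize $\Psi_\lambda-\lambda\bar f$ over $X$, and let $p=p_\lambda(x)$. Comparison with $x^*$ gives $\bar f(x)-F^*\le1/\lambda$. The numbers

$$H_i=f_i(x)-f_i(p)+1/\lambda$$

are nonnegative by (9), and $\bar H\le2/\lambda$. By Markov's inequality, $H_i\le\eta/2$ for all but at most $\gamma m$ indices.

Let $y\in X$ and $q=p_\lambda(y)$. The choice of $x$ gives

$$\Psi_\lambda(y)-\Psi_\lambda(x)\le\lambda(\bar f(y)-\bar f(x))\le\lambda\ell(x,y).$$

Hence (10) yields $\|q-p\|^2\le2\lambda\ell(x,y)$. Using (11),

$$f_i(x)-f_i(y)\le H_i+\|q-p\|\le H_i+\frac\eta2+\frac{\|q-p\|^2}{2\eta}\le H_i+\frac\eta2+M\ell(x,y).$$

Thus $r_i^M(x)\le H_i+\eta/2$ for every $i$.

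**Lower bound.** Put $m=\lfloor(9\eta)^{-2}\rfloor$. The claim is trivial if $m\le3$. Otherwise let $a=m^{-1/2}$ and

$$X=\{x\in[0,a]^m:\bar x=a/2\},\qquad f_i(x)=-x_i .$$

This problem belongs to both classes. Every $x\in X$ has at least $m/3$ coordinates that are at most $3a/4$, and at least $m/3$ that are at least $a/4$.

Any coordinate $i$ of the first kind can be raised by $a/4$, while $k\ge m/3-1$ other coordinates are lowered by $a/(4k)$ each. For $M\le m/6-1/2$ this gives $r_i^M(x)\ge a/8>\eta$. Since $m/6-1/2\ge1/(500\eta^2)-1$, the claim follows. □

For linear criteria, the cost of allowing no exception can be determined up to a constant factor.

**Theorem 3.2.** *For $\eta\in(0,1]$,*

$$\tfrac1{50}\,\eta\,e^{\pi/\eta}-1\ \le\ M_{\mathcal L}(\eta,0)\ \le\ \eta\,e^{\pi/\eta}.$$

*Proof.* **Upper bound.** Put $K=\lfloor e^{\pi/\eta}\rfloor+1$ and $M=2K/\ln K\le\eta e^{\pi/\eta}$. Suppose that a problem in $\mathcal L$ has no $(M,\eta,0)$-proper point. Then there is an infinite sequence in $\mathcal S$ in which each $x_t$ is an $i_t$-successor of $x_{t-1}$. Note that $0\le\ell_t\le2$.

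For $1\le k\le K$ put $c_k=\frac1{2k-1}-\frac1{2K}$. These numbers are positive and satisfy

$$\sum_kc_k\ge\tfrac12\ln K,\qquad\sum_k(2k-2)c_k\le K,\qquad\Big|\sum_kc_k\sin(2k-1)\phi\Big|\le\frac\pi4\quad\forall\phi\in\mathbb R .$$

The last inequality holds because $\frac4\pi\sum_kc_k\sin(2k-1)\phi$ is a Fejér mean of the function $\operatorname{sign}(\sin\phi)$.

For $K\le t<K+T$ define $v_t=\sum_kc_k(x_{t-k}-x_{t+k-1})$. This is a convolution whose Fourier multiplier has modulus at most $\pi/2$. It involves at most $T+2K$ points of the unit ball. The Parseval and Cauchy–Schwarz inequalities give

$$\sum_t\langle a_{i_t},v_t\rangle\le\frac\pi2\,(T+2K). \tag{12}$$

On the other hand, (2) and (3) give

$$\langle a_{i_t},x_{t-k}-x_{t+k-1}\rangle\ge\eta+M\ell_t-\sum_{0<|s-t|<k}\ell_s .$$

Multiply by $c_k$ and sum over $k$ and $t$. Each $\ell_s$ is subtracted with total coefficient at most $K$. If $K\le s<K+T$, it is also added with coefficient at least $\frac12M\ln K=K$. At most $2K$ other indices $s$ occur. The left side of (12) is therefore at least $\frac12\eta T\ln K-4K^2$. Letting $T\to\infty$ gives $\eta\ln K\le\pi$, contrary to the choice of $K$.

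**Lower bound.** Put $m=\lfloor e^{\pi/\eta-2}\rfloor\ge3$. Let $\Sigma$ be the circulant matrix with entries

$$\Sigma_{kl}=\frac{(l-k)\bmod m}{m}-\frac{m-1}{2m},\qquad k,l\in\mathbb Z/m\mathbb Z .$$

The discrete Fourier transform shows that its singular values are $0$ and $1/(2\sin(\pi j/m))$ for $1\le j<m$. Let $\kappa$ be their average. The inequality $1/\sin\phi\le1/\phi+1/(\pi-\phi)$ on $(0,\pi)$ gives $\kappa\le(1+\ln m)/\pi$.

Splitting a singular value decomposition symmetrically, write $\Sigma=AB$ with $AA^\top=(\Sigma\Sigma^\top)^{1/2}$ and $B^\top B=(\Sigma^\top\Sigma)^{1/2}$. Both square roots are circulant, so all their diagonal entries equal $\kappa$. Dividing the rows of $A$ and the columns of $B$ by $\sqrt\kappa$ gives unit vectors $a_k$ and $x_l$ with $\langle a_k,x_l\rangle=\Sigma_{kl}/\kappa$.

Let $X$ consist of the points $x_l$. In passing from $x_l$ to $x_{l+1}$, criterion $l+1$ gains $(1-1/m)/\kappa$ and every other criterion loses $1/(m\kappa)$. Since $1/\kappa\ge\eta/(1-\eta/\pi)$, we obtain

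$$r^M_{l+1}(x_l)\ge\frac1\kappa\Big(1-\frac{M+1}m\Big)>\eta\qquad\text{whenever }M+1<\frac{\eta m}\pi .$$

Finally, $m/\pi\ge e^{\pi/\eta}/(2\pi e^2)\ge e^{\pi/\eta}/50$. □

*Remark 2.* In the notation of [6], Theorem 3.2 has the following form. The least $\tau$ for which $\mathcal G_{M,(\tau,\dots,\tau)}(f,X)\neq\emptyset$ for all problems in $\mathcal L$ is $(\pi+o(1))/(M\ln M)$ as $M\to\infty$.

Convex problems also admit a bound that holds for every criterion and depends on neither $m$ nor $n$.

**Theorem 3.3.** *For $\eta\in(0,1]$, we have $M_{\mathcal C}(\eta,0)\le4\,\eta^{-2}\,16^{1/\eta^2}$.*

*Proof.* The function $G(\lambda)=\max_{x\in X}\Psi_\lambda(x)$ takes values in $[0,1]$. Put $J=\lceil4/\eta^2\rceil$. Among the numbers $\lambda=2^{j+1}/\eta$ with $1\le j\le J$, at least one satisfies

$$\Delta:=G(\lambda)-G(\lambda/2)\le\eta^2/4 .$$

Fix this $\lambda$ and put $M=\lambda/\eta\le4\eta^{-2}16^{1/\eta^2}$. Let $x$ maximize $\Psi_{\lambda/2}$. The point $p=p_\lambda(x)$ is feasible, because $X$ is convex. With $s=\ell(x,p)$ we have

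$$G(\lambda/2)\le\|p\|^2+\lambda s/2,\qquad G(\lambda)\ge\Psi_\lambda(x)=\|p\|^2+\lambda s .$$

Eliminating $s$ gives $\|p\|^2\ge G(\lambda)-2\Delta$.

Let $y\in X$ and $q=p_\lambda(y)$. From (10) and $\ell(x,y)\le s+\ell(p,y)$ we get

$$G(\lambda)\ge\|p\|^2+\|q-p\|^2-\lambda\ell(p,y).$$

Thus $\|q-p\|^2\le\eta^2/2+\lambda\ell(p,y)$. As $\lambda\ge4/\eta$, inequality (11) now gives, for every $i$,

$$f_i(p)-f_i(y)\le\frac\eta4+\frac{\|q-p\|^2}\eta+\frac1\lambda\le\eta+M\ell(p,y).$$

Hence $p$ is $(M,\eta,0)$-proper. □

The proofs of Theorems 3.1 and 3.3 maximize functions that need not be concave. A small average residual can be obtained more simply.

**Proposition 3.4.** *Let $(f,X)$ belong to $\mathcal L$ or $\mathcal C$, and let $M$ be a positive integer. Let $x_0$ minimize $\bar f$. For $t=1,\dots,M+1$, draw $i_t$ independently from $\mu$ and choose*

$$x_t\in\operatorname*{argmin}_{y\in X}\big\{f_{i_t}(y)+M\ell(x_{t-1},y)\big\}.$$

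*If $\sigma$ is independent and uniform on $\{0,\dots,M\}$, then*

$$\mathbb E\,\frac1m\sum_{i\in I}r_i^M(x_\sigma)\le\frac1{\sqrt{M+1}} .$$

*Proof.* Put $T=M+1$. By construction, $r_{i_t}^M(x_{t-1})=f_{i_t}(x_{t-1})-f_{i_t}(x_t)-M\ell_t$. Sum (2) over $t$ with $a=0$, $b=T$ and $i=i_t$. Each $\ell_s$ is subtracted exactly $M$ times, so

$$\sum_{t=1}^Tr^M_{i_t}(x_{t-1})\le\sum_{t=1}^T\big(f_{i_t}(x_0)-f_{i_t}(x_T)\big). \tag{13}$$

We use the standard regret bound for projected subgradient descent [18]. For convex 1-Lipschitz functions on a closed convex subset of the unit ball, the method with step size $T^{-1/2}$, started at the point of least norm, has regret at most $\sqrt T$. It therefore produces points $p_t\in\hat X$, depending only on $i_1,\dots,i_{t-1}$, such that

$$\sum_tf_{i_t}(p_t)\le\sum_tf_{i_t}(x_T)+\sqrt T .$$

Since $\mathbb Ef_{i_t}(p_t)\ge F^*=\mathbb Ef_{i_t}(x_0)$, the right side of (13) has expectation at most $\sqrt T$. As $i_t$ is independent of $x_{t-1}$, division by $T$ gives the assertion. □

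In the class $\mathcal C$, this method solves at most $M+1$ convex programs to produce $x_\sigma$, regardless of $m$ and $n$. Table 1 collects the answers to *Q*1 and *Q*2.

**Table 1.** The least trade-off bound as $\eta\to0$, for an unrestricted number of criteria.

| Class | Fixed $\gamma\in(0,\frac14]$ | $\gamma=0$ |
|---|---|---|
| $\mathcal H$-problems | between $\operatorname{fat}(3\eta)$ and $\operatorname{fat}(\eta/48)+1$, up to logarithmic factors and constants | finite for all $\eta$ if and only if $\operatorname{thr}$ is finite at all scales |
| $\mathcal L$ | order $\eta^{-2}$ | order $\eta e^{\pi/\eta}$ |
| $\mathcal C$ | order $\eta^{-2}$ | at least order $\eta^{-2}$, at most $e^{O(\eta^{-2})}$ |

## 4. Concluding remarks

The results give the following guidance on the choice of a trade-off bound.

1. If a tolerance and a small fraction of exceptional criteria are acceptable, the number of criteria is not the relevant parameter. For $\mathcal H$-problems it is replaced by the fat-shattering dimension. For the classes $\mathcal L$ and $\mathcal C$, the choice $M=4/(\gamma\eta^2)$ always works.
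2. Imposing the bound on every criterion is a much stronger demand. For $\mathcal H$-problems with fixed small tolerance, the least bound either stays finite or grows linearly in $m$. For linear criteria it is finite but exponential in $1/\eta$.
3. The tolerance cannot be dropped. Theorem 3.1 shows that the least bound tends to infinity as $\eta\to0$, even for linear programs and with a quarter of the criteria exempted.

These are worst-case statements over classes, and an individual problem may admit a smaller bound. We have not determined the exact logarithmic factors in Theorem 2.4. The main open point is the order of $M_{\mathcal C}(\eta,0)$. The lower bound in Theorem 3.2 uses a nonconvex feasible set, and we do not know whether convex problems admit a bound polynomial in $1/\eta$ that holds for every criterion.

## References

[1] Kuhn HW, Tucker AW. Nonlinear programming. In: Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability. University of California Press; 1951. p. 481–492.

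[2] Geoffrion AM. Proper efficiency and the theory of vector maximization. J Math Anal Appl. 1968;22:618–630.

[3] Benson HP. An improved definition of proper efficiency for vector maximization with respect to cones. J Math Anal Appl. 1979;71:232–241.

[4] Henig MI. Proper efficiency with respect to cones. J Optim Theory Appl. 1982;36:387–407.

[5] Weidner P. Proper efficiency and cone efficiency. arXiv:1705.11124; 2017.

[6] Shukla PK, Dutta J, Deb K, Kesarwani P. On a practical notion of Geoffrion proper optimality in multicriteria optimization. Optimization. 2020;69:1513–1539.

[7] Kesarwani P, Shukla PK, Dutta J, Deb K. Approximations for Pareto and proper Pareto solutions and their KKT conditions. arXiv:1909.00714; 2019.

[8] Kearns MJ, Schapire RE. Efficient distribution-free learning of probabilistic concepts. J Comput System Sci. 1994;48:464–497.

[9] Alon N, Ben-David S, Cesa-Bianchi N, Haussler D. Scale-sensitive dimensions, uniform convergence, and learnability. J ACM. 1997;44:615–631.

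[10] Rakhlin A, Sridharan K, Tewari A. Online learning: random averages, combinatorial parameters, and learnability. In: Advances in Neural Information Processing Systems 23; 2010. p. 1984–1992.

[11] Jung YH, Kim B, Tewari A. On the equivalence between online and private learnability beyond binary classification. In: Advances in Neural Information Processing Systems 33; 2020.

[12] Anderson A, Benedikt M. From learnable objects to learnable random objects. J Mach Learn Res. 2026;27:1–55.

[13] Vapnik VN, Chervonenkis AY. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab Appl. 1971;16:264–280.

[14] Kwapień S, Pełczyński A. The main triangle projection in matrix spaces and its applications. Studia Math. 1970;34:43–68.

[15] Mathias R. The Hadamard operator norm of a circulant and applications. SIAM J Matrix Anal Appl. 1993;14:1152–1167.

[16] Adiprasito K, Bárány I, Mustafa NH, Terpai T. Theorems of Carathéodory, Helly, and Tverberg without dimension. Discrete Comput Geom. 2020;64:233–258.

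[17] Súkeník P, Lampert CH. Generalization in multi-objective machine learning. arXiv:2208.13499; 2022.

[18] Zinkevich M. Online convex programming and generalized infinitesimal gradient ascent. In: Proceedings of the 20th International Conference on Machine Learning; 2003. p. 928–936.
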